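# The number of column operations needed to triangularize a generic polynomial matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a nonsingular matrix $F\in\mathbb K[x]^{n\times n}$ with column degrees at most $s_1,\dots,s_n$, we ask how many elementary column operations are needed to make $F$ triangular, when permutations are free and the multipliers may have any degree. We show that $\sum_{i<j}(\min(s_i,s_j)+1)$ operations always suffice, over any field. If $\mathbb K$ has characteristic zero and the coefficients of $F$ are algebraically independent over $\mathbb Q$, then this many are necessary, even when row operations are also allowed. We also show that the largest number of elementary factors needed, up to a monomial factor, by a unimodular matrix of degree at most $d$ over $\mathbb C[x]$ is exactly $\binom n2(d+2)$. This is a sharp form of van der Kallen's theorem that the number is unbounded.

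## 1. Introduction

Let $F$ be a nonsingular $n\times n$ matrix over $\mathbb K[x]$, with $n\ge2$ and column degrees at most $\vec s=(s_1,\dots,s_n)$. Zhou and Labahn [17] compute $\det F$ from a block triangularization $FU$, with $U$ unimodular. Their multiplier $U$ comes from kernel and column bases and can be too large to write down, so its determinant has to be recovered separately. The classical alternative is to keep $U$ as a list of elementary operations, each adding a polynomial multiple of one column to another. The determinant of $U$ is then known. How long does this list have to be?

We show that, with permutations not counted, the answer for generic input is

$$\nu(\vec s)=\sum_{i<j}\bigl(\min(s_i,s_j)+1\bigr).$$

Over any field, every $F$ can be triangularized with at most $\nu(\vec s)$ column operations (Theorem 7). A generic $F$ cannot be triangularized with fewer, whatever the degrees of the multipliers, and even if row operations are allowed (Theorem 14). Here *generic* means that the coefficients are algebraically independent over a subfield and, in positive characteristic, that $\mathbb K$ is separable over the field they generate. In particular, the worst case over $\mathbb C$ for degree $d$ is $\binom n2(d+1)$: the count of Gaussian elimination times the count of Euclid's algorithm. These results count operations, and we make no claim about running time.

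For $n=2$ the question is about continued fractions. For larger $n$, the reduction of Mulders and Storjohann [13] takes a unimodular matrix of degree $d\geq1$ to a constant one with $O(n^2d)$ operations. Counting parameters gives no lower bound, since a single multiplier can have arbitrarily many coefficients. Indeed, multipliers of high degree sometimes help a great deal. Following the work of Carter and Keller over rings of integers [2], Nica [14] proved that $\frac12(3n^2-n)+29$ elementary factors suffice for every matrix in $\mathrm{SL}_n(\mathbb K[x])$, if $n\ge3$ and $\mathbb K$ is algebraic over a finite field. Some hypothesis such as genericity is therefore unavoidable.

The closest earlier result is van der Kallen's theorem [6] that no bound independent of the degree exists for $\mathrm{SL}_n(\mathbb C[x])$. Erovenko [4] gave a more explicit proof, and Dennis and Vaserstein [3] extended the theorem to commutators. See [8, §2.4] for a survey. To our knowledge the exact dependence on the degree was not known for any $n\ge3$. Theorem 15 determines it. Over $\mathbb C$, up to a monomial factor, the worst case for degree $d$ is $\binom n2(d+2)$ elementary factors, and padding with an identity block does not lower it.

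Our upper bound uses an exchange step like those of Pohst [15] and Klein and Reuter [7], with a potential of the kind used in [10]. The point is to perform only those reductions that the potential pays for. For the lower bound we follow van der Kallen in taking $K_2$ as the obstruction, and we detect it with derivations, using a version of the Polyakov–Wiegmann cocycle [16]. This yields a symplectic form in the roots of the leading principal minors of $F$. Such coordinates are known from spaces of rational maps to flag varieties [1, 5]. The new step is to show that fixing the *constant terms* of the multipliers leaves only an isotropic set of directions. Each operation thus imposes one condition, however large its degree.

Section 2 collects the background. Section 3 gives the algorithm, and Section 4 proves the lower bound and its consequences. Section 5 lists some open questions.

## 2. Preliminaries

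We order the columns so that $0\le s_1\le\dots\le s_n$, and put

$$\sigma_k=s_1+\dots+s_k,\qquad N=\sum_{k=1}^{n-1}\sigma_k=\sum_{i<j}\min(s_i,s_j).$$

Thus $\nu(\vec s)=N+\binom n2$. For a rational function or matrix $r$, we write $\lfloor r\rfloor$ for its polynomial part and $\operatorname{frac}(r)=r-\lfloor r\rfloor$.

### 2.1. Elementary Matrices

An *elementary matrix* $e_{ij}(p)$, with $i\ne j$, is the identity with an additional entry $p$ in position $(i,j)$. We call $p$ its *multiplier*. A *monomial matrix* over a ring is an invertible diagonal matrix times a permutation matrix. Conjugation by a monomial matrix takes an elementary matrix to an elementary matrix and changes the multiplier by a unit. So the monomial factors of a product can all be collected at one end.

A unitriangular $n\times n$ matrix is a product of $\binom n2$ elementary matrices of the same shape, whose multipliers are its off-diagonal entries. Also

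$$\operatorname{diag}(u,u^{-1})=e_{12}(u)\,e_{21}(-1/u)\,e_{12}(u)\,e_{12}(-1)\,e_{21}(1)\,e_{12}(-1).\tag{1}$$

Hence a diagonal matrix of determinant $1$ with entries $u_i$ is a product of elementary matrices with multipliers among $\pm1$, $u_i$ and $-1/u_i$.

### 2.2. Generic Matrices and Derivations

**Definition 1.** A matrix $F$ with column degrees at most $\vec s$ is *generic* if, for some subfield $\mathbb K_0\subset\mathbb K$:

1. the coefficients of $1,x,\dots,x^{s_j}$ in all the entries $F_{ij}$ are algebraically independent over $\mathbb K_0$;
2. $\mathbb K$ is a separable, not necessarily algebraic, extension of the field that they generate over $\mathbb K_0$.

The second condition is automatic in characteristic zero, so generic matrices exist over $\mathbb R$ and $\mathbb C$. In any characteristic the definition covers the matrix with indeterminate coefficients, over the field that they generate. Genericity survives a finite separable extension of $\mathbb K$.

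The derivations $\partial:\mathbb K\to\mathbb K$ form a $\mathbb K$-vector space. We extend each to $\mathbb K(x)$ by $\partial x=0$, and to matrices entrywise. A prime denotes $d/dx$. If $u\in\mathbb K(x)$ is regular at $\alpha\in\mathbb K$, then

$$\partial\bigl(u(\alpha)\bigr)=(\partial u)(\alpha)+u'(\alpha)\,\partial\alpha.\tag{2}$$

Derivations extend along separable field extensions [11, §26]. So if $F$ is generic, *every polynomial matrix with column degrees at most $\vec s$ equals $\partial F$ for some $\partial$.*

Let $F_k$ be the leading $k\times k$ block of $F$, let $\Delta_k=\det F_k$, and let $\Delta_0=1$. For $k<n$, let $\Gamma_k$ be the minor on rows $1,\dots,k$ and columns $1,\dots,k-1,k+1$.

**Lemma 2.** *If $F$ is generic, then $\deg\Delta_k=\sigma_k$, and $x\Delta_1\cdots\Delta_n$ has no repeated root in an algebraic closure of $\mathbb K$.*

*Proof.* Specialize $F$ to a diagonal matrix over $\overline{\mathbb K}_0$ whose entries have degrees $s_j$ and distinct nonzero roots. This shows that $\Delta_k$ has degree $\sigma_k$ and that its roots are simple and nonzero.

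Now consider the polynomial ring over $\mathbb K_0$ in $x$ and the coefficients of $F$. Sending each constant coefficient $F_{ij}(0)$ to $F_{ij}$, and fixing the other variables, is an automorphism of this ring. It takes the irreducible determinant $\Delta_k(0)$ to $\Delta_k$. The $\Delta_k$ are therefore irreducible and pairwise non-associate. By Gauss's lemma they are pairwise coprime in $\mathbb K[x]$. ∎

### 2.3. Relations among Elementary Matrices

Let $\mathrm{GL}(\mathbb L)$ be the union of the groups $\mathrm{GL}_\ell(\mathbb L)$ over a field $\mathbb L$, with matrices padded by identity blocks. The Steinberg group $\mathrm{St}(\mathbb L)$ has generators $\varepsilon_{ij}(a)$, for $i\neq j$ and $a\in\mathbb L$, and relations

$$\varepsilon_{ij}(a)\varepsilon_{ij}(b)=\varepsilon_{ij}(a+b),\qquad
[\varepsilon_{ij}(a),\varepsilon_{kl}(b)]=\begin{cases}\varepsilon_{il}(ab)&j=k,\ i\ne l,\\ 1&j\ne k,\ i\ne l.\end{cases}$$

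It maps to $\mathrm{GL}(\mathbb L)$ by $\varepsilon_{ij}(a)\mapsto e_{ij}(a)$, with kernel $K_2(\mathbb L)$. We need one classical fact about this kernel, due to Steinberg (see [12, §§8–9]).

**Theorem 3.** *For a field $\mathbb L$, the group $K_2(\mathbb L)$ is generated by the symbols $\{a,b\}$ with $a,b\in\mathbb L^*$. Here $\{a,b\}$ is the commutator of lifts to $\mathrm{St}(\mathbb L)$ of $\operatorname{diag}(a,a^{-1},1)$ and $\operatorname{diag}(b,1,b^{-1})$.*

## 3. Recursive Triangularization

In this section $\mathbb K$ is any field and $F$ is any nonsingular matrix with column degrees at most $\vec s$. The algorithm makes one column zero in its first $n-1$ entries and then recurses.

> **Algorithm 1.** Triangularize$(F)$
>
> 1. If $n=1$, stop.
> 2. Let $a_1,\dots,a_n$ be the current columns with their last entries removed. Find the least $j$ for which $a_j=\sum_{l<j}r_la_l$ with $r_l\in\mathbb K(x)$.
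> 3. If some $r_l$ is not a polynomial, let $i$ be the largest such index. For $l=i,\dots,j-1$, subtract $\lfloor r_l\rfloor$ times column $l$ from column $j$. Exchange columns $i$ and $j$, and return to step 2.
> 4. Otherwise, for $l=1,\dots,j-1$, subtract $r_l$ times column $l$ from column $j$. Move column $j$ to the end, keeping the order of the others.
> 5. Recurse on the leading $(n-1)\times(n-1)$ block $F^-$, applying the operations to whole columns.

Among the nonzero $k\times k$ minors of the first $k$ columns of $F$, let $\psi_k(F)$ be the one whose row set is lexicographically first. This row set can be chosen greedily from the top, so it avoids row $n$ whenever $a_1,\dots,a_k$ are independent. We measure progress by

$$P(F)=\sum_{k=1}^{n-1}\deg\psi_k(F).$$

This is a nonnegative integer, and initially $P(F)\le N$.

**Lemma 4.** *Step 3 uses $j-i$ operations and lowers $P$ by at least $j-i$.*

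*Proof.* After the subtractions, $a_j=\rho a_i+\sum_{l<i}r_la_l$, where $\rho=\operatorname{frac}(r_i)$ is nonzero and has negative degree. For $k<i$ the first $k$ columns do not change. For $k\ge j$ they undergo a transformation of determinant $-1$.

For $i\le k<j$, the vectors $a_1,\dots,a_k$ are independent, and the exchange multiplies all their $k\times k$ minors by $\rho$. So $\psi_k$ is multiplied by $\rho$, and its degree drops. ∎

**Lemma 5.** *Step 4 uses at most $n-1$ operations. If $F$ is the matrix on entering that step, then $F^-$ is nonsingular and $P(F^-)\le P(F)$.*

*Proof.* The subtractions change no $\psi_k$, and they leave column $j$ equal to $(0,\dots,0,g)^T$ with $g\ne0$. For $k<j$ we have $\psi_k(F^-)=\psi_k(F)$. For $j\le k\le n-1$, expansion along column $j$ gives $\psi_{k+1}(F)=\pm g\,\psi_k(F^-)$. Thus $F^-$ is nonsingular, and the $n-2$ terms of $P(F^-)$ are bounded by distinct terms of $P(F)$. ∎

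**Example 6.** On the first matrix below we have $a_3=x^{-1}a_1+xa_2$. Step 3 gives the second matrix, changing $(\psi_1,\psi_2)$ from $(x,x^2)$ to $(1,x)$. Now $a_3=xa_1$, and step 4 gives the third:

$$\begin{bmatrix}x&0&1\\0&x&x^2\\1&1&0\end{bmatrix}\to
\begin{bmatrix}1&0&x\\0&x&0\\-x&1&1\end{bmatrix}\to
\begin{bmatrix}1&0&0\\0&x&0\\-x&1&1+x^2\end{bmatrix}.$$

There was one exchange, so the input has determinant $-x(1+x^2)$.

**Theorem 7.** *Over any field, Algorithm 1 makes a nonsingular $F$ with column degrees at most $\vec s$ lower triangular, using column permutations and at most $\nu(\vec s)$ elementary column operations.*

*Proof.* By Lemmas 4 and 5, the executions of step 3 over the whole recursion use at most $P(F)\le N$ operations. In particular the algorithm terminates. The executions of step 4 use at most $(n-1)+\dots+1=\binom n2$ operations. Each of them clears the last column of the current block above the diagonal. ∎

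Since $\min(s_i,s_j)\le(s_i+s_j)/2$, we have

$$\nu(\vec s)\le\tbinom n2(s+1),\tag{3}$$

where $s$ is the average of $\vec s$. Equality holds only when all the $s_j$ agree.

## 4. The Lower Bound

We attach a rational function to each factorization of a matrix. We then compare an arbitrary factorization of $F$ with its LDU decomposition. The difference of the two functions is controlled by its poles, which depend on the minors of $F$. Its value at $x=0$ is controlled by the constant terms of the multipliers.

### 4.1. An invariant of words

For a derivation $\partial$ and $g,h\in\mathrm{GL}(\mathbb K(x))$, put

$$\gamma(g,h)=\operatorname{tr}\bigl(g^{-1}(\partial g)\,h'h^{-1}\bigr).$$

By the product rule, $\gamma(g_1g_2,g_3)-\gamma(g_2,g_3)$ and $\gamma(g_1,g_2g_3)-\gamma(g_1,g_2)$ are both equal to $\operatorname{tr}\bigl(g_1^{-1}(\partial g_1)\,g_2g_3'g_3^{-1}g_2^{-1}\bigr)$. Hence

$$(g,a)(h,b)=(gh,\ a+b+\gamma(g,h))$$

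makes $\mathrm{GL}(\mathbb K(x))\times\mathbb K(x)$ into a group $\widetilde G$, in which the elements $(I,a)$ are central. A *word* is a sequence $w=(g_1,\dots,g_m)$ of invertible matrices, called its letters. We define

$$\Phi_\partial(w)=\sum_{i=2}^m\gamma(g_1\cdots g_{i-1},\,g_i),$$

so that $(g_1,0)\cdots(g_m,0)=(g_1\cdots g_m,\Phi_\partial(w))$.

**Lemma 8.**

- *(a) Replacing a run $u$ of consecutive letters by its product subtracts $\Phi_\partial(u)$ from $\Phi_\partial(w)$.*
- *(b) $\Phi_\partial(w)=0$ if all letters are upper unitriangular for one ordering of the indices, or if $\partial$ annihilates all letters.*
- *(c) $\Phi_\partial(w)$ is regular at every finite point where the letters and their inverses are regular.*
- *(d) If $0$ is such a point and $\partial(g_i(0))=0$ for all $i$, then $\Phi_\partial(w)$ vanishes at $0$.*

*Proof.* Part (a) is associativity in $\widetilde G$. In (b), each term is the trace of a strictly triangular matrix or of zero. For (c), both $\partial$ and $d/dx$ preserve regularity. In (d), every partial product $g$ has $(\partial g)(0)=\partial(g(0))=0$. ∎

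**Lemma 9.** *Let $v$ and $w$ be words in elementary matrices over $\mathbb K(x)$ with the same product, and put $\Psi_\partial=\Phi_\partial(v)-\Phi_\partial(w)$. Then $\Psi_\partial$ vanishes at infinity. For each $\alpha\in\mathbb K$ there is $t_\alpha\in\mathbb K^*$, independent of $\partial$, such that $\Psi_\partial$ has at most a simple pole at $\alpha$, with residue $\partial t_\alpha/t_\alpha$.*

*Proof.* The matrices in any one Steinberg relation are upper unitriangular for a suitable ordering of the indices. By Lemma 8(b), $\varepsilon_{ij}(p)\mapsto(e_{ij}(p),0)$ therefore defines a homomorphism $\mathrm{St}(\mathbb K(x))\to\widetilde G$.

If $g$ and $h$ commute, the commutator of their lifts in $\widetilde G$ is $(I,\gamma(g,h)-\gamma(h,g))$. So the symbol $\{a,b\}$ maps to $(I,\langle a,b\rangle)$, where

$$\langle a,b\rangle=\frac{\partial a}{a}\frac{b'}{b}-\frac{\partial b}{b}\frac{a'}{a}.$$

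This bracket is alternating, and it takes products in either argument to sums. The words $v$ and $w$ define elements of $\mathrm{St}(\mathbb K(x))$ whose quotient lies in $K_2$ and maps to $(I,\Psi_\partial)$. By Theorem 3, $\Psi_\partial$ is a finite sum of brackets whose arguments do not depend on $\partial$. It suffices to treat one bracket.

The function $\partial a/a$ has degree at most $0$, and $b'/b$ has degree at most $-1$. So the bracket vanishes at infinity.

At $\alpha$, write $a=(x-\alpha)^ia_0$ and $b=(x-\alpha)^jb_0$, with $a_0,b_0$ regular and nonzero at $\alpha$. Put $u=a_0^j/b_0^i$. Then

$$\langle a,b\rangle=\langle a_0,b_0\rangle+\langle u,x-\alpha\rangle
=\langle a_0,b_0\rangle+\frac{\partial u+u'\,\partial\alpha}{(x-\alpha)\,u}.$$

The first term is regular at $\alpha$. By (2), the second has residue $\partial t/t$ with $t=u(\alpha)$. ∎

**Example 10.** The word $v=(e_{12}(p),e_{21}(q))$ has $\Phi_\partial(v)=q'\partial p$. If $y=1+pq\ne0$, its product is also $e_{21}(q/y)\operatorname{diag}(y,y^{-1})\,e_{12}(p/y)$. Expanding the middle factor by (1) gives a word $w$ with

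$$\Phi_\partial(w)=y^2\,\partial(q/y)\,(p/y)'+y'\partial y/y^2 .$$

For nonzero $p$, the difference simplifies to $\Psi_\partial=(q'\partial p-p'\partial q)/y=\langle p,y\rangle$.

### 4.2. Varying the minors

Throughout this subsection $F$ is generic. We first show that the $\Delta_k$, and the $\Gamma_k$ modulo $\Delta_k$, can be varied independently while $F(0)$ stays fixed.

**Lemma 11.** *Let $\delta_1,\dots,\delta_n$ and $\eta_1,\dots,\eta_{n-1}$ be polynomials with $\deg\delta_k<\sigma_k$. There is a derivation $\partial$ with*

$$\partial(F(0))=0,\qquad\partial\Delta_k=x\delta_k\quad(k\le n),\qquad\partial\Gamma_k\equiv\eta_k\bmod\Delta_k\quad(k<n).$$

*Proof.* We take $\partial F=xX$ with $\deg X_{ij}<s_j$. For $k=1,2,\dots$ in turn, we choose the first $k$ entries of row $k$ of $X$ to fix $\partial\Delta_k$. If $k<n$, we then choose the first $k$ entries of column $k+1$ to fix $\partial\Gamma_k$. Neither polynomial depends on entries chosen later.

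A choice $u$ for the row contributes $x\mu(u)$ to $\partial\Delta_k$, where $\mu(u)$ is the determinant of $F_k$ with its last row replaced by $u$. The map $\mu$ is $\mathbb K[x]$-linear. It sends the rows of $F_k$ to multiples of $\Delta_k$, and the last unit vector to $\Delta_{k-1}$. By Lemma 2 it therefore maps $\mathbb K[x]^{1\times k}$ onto $\mathbb K[x]/(\Delta_k)$.

Modulo the rows of $F_k$, any $u$ is congruent to the polynomial row $\operatorname{frac}(uF_k^{-1})F_k$, whose $j$th entry has degree less than $s_j$. So a row of the permitted degrees achieves $(\partial\Delta_k)/x\equiv\delta_k\bmod\Delta_k$. Both sides have degree less than $\sigma_k=\deg\Delta_k$, and so they are equal.

A choice $u$ for the column contributes $x\lambda(u)$ to $\partial\Gamma_k$, where $\lambda(u)$ is the determinant of $F_k$ with its last column replaced by $u$. As before, $\lambda$ is onto $\mathbb K[x]/(\Delta_k)$. We may replace $u$ by $F_k\operatorname{frac}(F_k^{-1}u)$, which has degree less than $s_k\le s_{k+1}$. Since $x$ is invertible modulo $\Delta_k$, every residue of $\partial\Gamma_k$ is attained. ∎

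Let $F=LDR$ over $\mathbb K(x)$, with $L$ lower unitriangular, $R$ upper unitriangular and $D=\operatorname{diag}(\Delta_k/\Delta_{k-1})$. The entries of $L$ and $R$ are minors of $F$ divided by some $\Delta_k$.

**Lemma 12.** *Let $\alpha\in\mathbb K$ be a root of $\Delta_k$, with $k<n$. Then $\Gamma_k(\alpha)\ne0$. If $\partial\Delta_i=0$ for all $i$, the residue of $\Phi_\partial(L,D,R)$ at $\alpha$ is $-(\partial\Gamma_k)(\alpha)/\Gamma_k(\alpha)$.*

*Proof.* Perform Gaussian elimination on $F$, treating positions $k$ and $k+1$ as a single $2\times2$ pivot. This gives $F=L_1BR_1$, with $L_1$ lower and $R_1$ upper unitriangular. The matrix $B$ is diagonal except for a block

$$\begin{bmatrix}y&b\\c&e\end{bmatrix},\qquad y=\frac{\Delta_k}{\Delta_{k-1}},\quad b=\frac{\Gamma_k}{\Delta_{k-1}},\quad z:=ye-bc=\frac{\Delta_{k+1}}{\Delta_{k-1}}.$$

The determinants of the pivots are quotients of the $\Delta_i$ with $i\ne k$. By Lemma 2, the matrices $L_1,B,R_1$ and their inverses are regular at $\alpha$, and $y$ has a simple zero there. At $\alpha$ we have $z=-bc\ne0$, so $\Gamma_k(\alpha)\ne0$.

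Put $L_2=e_{k+1,k}(c/y)$ and $R_2=e_{k,k+1}(b/y)$. By uniqueness of the LDU decomposition, $B=L_2DR_2$, $L=L_1L_2$ and $R=R_2R_1$. Lemma 8(a,b) gives

$$\Phi_\partial(L,D,R)=\Phi_\partial(L_1,L_2,D,R_2,R_1)=\Phi_\partial(L_1,B,R_1)+\Phi_\partial(L_2,D,R_2).$$

The first term on the right is regular at $\alpha$. For the second, $\gamma(L_2,D)=0$, and $D$ has entries $y$ and $z/y$ in positions $k$ and $k+1$. As $\partial y=0$, we obtain

$$\Phi_\partial(L_2,D,R_2)=\gamma(L_2D,R_2)=\frac{y^2}{z}\,\partial\!\left(\frac cy\right)\left(\frac by\right)'=\frac{(\partial c)(b'y-by')}{yz}.$$

The residue is the value of $-b\,\partial c/z$ at $\alpha$. From $\partial z=\partial y=0$ we get $b\,\partial c=-c\,\partial b$ at $\alpha$. So the residue is the value at $\alpha$ of $-\partial b/b=-\partial\Gamma_k/\Gamma_k$. ∎

### 4.3. Counting the multipliers

All our lower bounds follow from the next statement. It allows extra rows and columns, and also division by factors of the determinant.

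**Proposition 13.** *Let $F$ be generic, let $f=\det F$, and let $r\ge0$. Suppose that*

$$F\oplus I_r=M\,E_1\cdots E_m,$$

*where $M$ is monomial and the $E_i$ are elementary over $\mathbb K[x,1/f]$. Then at least $N+n(n-1)$ of the multipliers of the $E_i$ are nonzero at $x=0$.*

*Proof.* Let $p_i$ be the multiplier of $E_i$, and let $m_0$ be the number of $i$ with $p_i(0)\ne0$. These values are defined because $f(0)\ne0$. After a finite separable extension, $\mathbb K$ contains the set $Z$ of roots of $\Delta_1\cdots\Delta_n$. Let $A\subset Z$ be the set of roots of $\Delta_1\cdots\Delta_{n-1}$, so that $|A|=N$. Write $M=\operatorname{diag}(u_1,\dots,u_{n+r})\,\Pi$, with $\Pi$ a signed permutation matrix of determinant $1$. Then $\prod u_i=f$.

*Step 1: three spaces of derivations.* Define

$$\begin{aligned}
\mathcal D&=\{\partial:\partial f=0\},\\
\mathcal D_0&=\{\partial\in\mathcal D:\partial(F(0))=0\},\\
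\mathcal D_1&=\{\partial\in\mathcal D:\partial(p_i(0))=0\text{ for all }i,\ \ \partial(u_i(0))=0\text{ for }i<n\}.
\end{aligned}$$

Let $\partial\in\mathcal D_1$ and $W=\Pi E_1\cdots E_m$. Then $\partial$ annihilates $W(0)$. For $i>n$ we have $u_iW_{ii}=1$, so $\partial$ annihilates $u_i(0)$. Since $\prod u_i=f$, it also annihilates $u_n(0)$, and hence $F(0)$. Thus $\mathcal D_1\subset\mathcal D_0$.

The codimension of $\mathcal D_1$ in $\mathcal D$ is at most $m_0+n-1$. For each constant matrix $Y$ of trace zero there is a derivation with $\partial F=YF$. It lies in $\mathcal D$ and has $\partial(F(0))=YF(0)$. So the codimension of $\mathcal D_0$ in $\mathcal D$ is at least $n^2-1$, and

$$m_0\ \ge\ n(n-1)+\dim(\mathcal D_0/\mathcal D_1).\tag{4}$$

It remains to prove that $\dim(\mathcal D_0/\mathcal D_1)\ge N$.

*Step 2: two words.* The matrix $F\oplus I_r\oplus(1/f)$ has determinant $1$. We write it as a word in elementary matrices in two ways, using Section 2.1.

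- The word $v$ consists of a word for $\operatorname{diag}(u_1,\dots,u_{n+r},1/f)$, a word with integer multipliers for $\Pi$, and $E_1,\dots,E_m$.
- The word $w$ consists of words for $L$, for $D\oplus I_r\oplus(1/f)$ and for $R$.

The letters of $v$ have finite poles only at roots of $f$. Those of $w$ have finite poles only in $Z$. By Lemmas 8(c) and 9, there are $t_\alpha\in\mathbb K^*$ such that, for every derivation $\partial$,

$$\Phi_\partial(v)-\Phi_\partial(w)=\sum_{\alpha\in Z}\frac{\partial t_\alpha/t_\alpha}{x-\alpha}.\tag{5}$$

Consider the $\mathbb K$-linear map

$$J:\mathcal D_0\to\mathbb K^A\times\mathbb K^A,\qquad J(\partial)=\bigl((\partial\alpha)_{\alpha\in A},\ (\partial t_\alpha/t_\alpha)_{\alpha\in A}\bigr).$$

*Step 3: $J$ is onto.* Apply Lemma 11 with $\delta_n=0$, which gives derivations in $\mathcal D_0$. For a root $\alpha$ of $\Delta_k$, equation (2) gives

$$\partial\alpha=-\alpha\,\delta_k(\alpha)/\Delta_k'(\alpha).$$

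By interpolation, the first component of $J$ takes every value.

Now take all $\delta_k=0$, so that the first component is zero. Then $\partial$ annihilates the letters of the middle part of $w$, and Lemma 8(a,b) gives $\Phi_\partial(w)=\Phi_\partial(L,D,R)$. The extra diagonal entries contribute nothing. Also $\Phi_\partial(v)$ is regular on $A$, since $f$ has no root there. Taking residues in (5) and using Lemma 12, we find

$$\partial t_\alpha/t_\alpha=\eta_k(\alpha)/\Gamma_k(\alpha)$$

for each root $\alpha$ of $\Delta_k$ with $k<n$. These values are arbitrary too. Hence $J$ is onto.

*Step 4: $J(\mathcal D_1)$ is isotropic.* Let $\partial\in\mathcal D_1$. By Step 1, it annihilates the values at $0$ of all letters of $v$. The values at $0$ of the letters of $w$ are rational functions of $F(0)$ over the prime field, so it annihilates those as well. Setting $x=0$ in (5) and using Lemma 8(d) gives

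$$\sum_{\alpha\in Z}\frac{\partial t_\alpha}{\alpha\,t_\alpha}=0\qquad\text{for all }\partial\in\mathcal D_1.\tag{6}$$

The space $\mathcal D_1$ consists of the derivations that vanish on a fixed subset of $\mathbb K$, so it is closed under commutators. Take $\partial_1,\partial_2\in\mathcal D_1$. Apply $\partial_1$ to equation (6) for $\partial_2$. Subtract the same expression with the roles exchanged, and then subtract equation (6) for $[\partial_1,\partial_2]$. What remains is

$$\sum_{\alpha\in Z}\frac1{\alpha^2}\left(\partial_1\alpha\,\frac{\partial_2t_\alpha}{t_\alpha}-\partial_2\alpha\,\frac{\partial_1t_\alpha}{t_\alpha}\right)=0.$$

The roots of $f$ are simple and $\partial_if=0$, so (2) shows that their terms vanish. The sum over $A$ is a nondegenerate alternating form on $\mathbb K^A\times\mathbb K^A$, evaluated at $J(\partial_1)$ and $J(\partial_2)$. Thus $J(\mathcal D_1)$ is totally isotropic and has dimension at most $N$.

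By Step 3, $J(\mathcal D_0)$ has dimension $2N$. Hence $\dim(\mathcal D_0/\mathcal D_1)\ge N$, and (4) completes the proof. ∎

### 4.4. Exact counts

**Theorem 14.** *Let $F$ be generic in the sense of Definition 1. Suppose that $F$ is made triangular by permutations, scalings by nonzero constants, and $m$ elementary row and column operations over $\mathbb K[x]$. Then $m\ge\nu(\vec s)$. In particular, Algorithm 1 uses the minimum number of operations on $F$.*

*Proof.* The diagonal entries of the triangular matrix divide $f=\det F$, so they are units of $\mathbb K[x,1/f]$. Over that ring, the triangular matrix is a diagonal matrix times $\binom n2$ elementary matrices. Undoing the operations writes $F$ as a monomial matrix times $m+\binom n2$ elementary matrices. Proposition 13 gives $m+\binom n2\ge N+n(n-1)$, that is, $m\ge\nu(\vec s)$. ∎

**Theorem 15.** *Over any field $\mathbb K$, every unimodular matrix with column degrees at most $\vec s$ is a constant monomial matrix times at most*

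$$N+n(n-1)=\sum_{i<j}\bigl(\min(s_i,s_j)+2\bigr)$$

*elementary matrices over $\mathbb K[x]$. If a generic matrix for $\vec s$ exists over $\mathbb K$, as it does over $\mathbb C$, then there is $V\in\mathrm{SL}_n(\mathbb K[x])$ with column degrees at most $\vec s$ such that $V\oplus I_r$ needs this many for every $r\ge0$.*

*Proof.* Theorem 7 takes a unimodular matrix to a triangular one with constant diagonal. A further $\binom n2$ operations make it diagonal. This proves the upper bound.

For the lower bound, let $F$ be generic, with determinant $f$, top $n-1$ rows $F_U$ and last row $F_D$. The gcd of the maximal minors of $F_U$ divides both $\Delta_{n-1}$ and $\Delta_n$, so it is $1$. There is thus a polynomial row $u$ with

$$V=\begin{bmatrix}F_U\\u\end{bmatrix}\in\mathrm{SL}_n(\mathbb K[x]),\qquad F=\begin{bmatrix}I&0\\h&f\end{bmatrix}V,$$

where $h$ is a polynomial row.

For any polynomial row $q$ we may replace $(h,u)$ by $(h-fq,\ u+qF_U)$. Since $x$ is invertible modulo $f$, we can arrange that $h(0)=0$ and $\deg h\le\deg f$. Then $u=(F_D-hF_U)/f$ has $j$th entry of degree at most $s_j$, as required.

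Finally,

$$F=\operatorname{diag}(1,\dots,1,f)\prod_{j<n}e_{nj}(h_j/f)\cdot V,$$

and the displayed multipliers vanish at $0$. A factorization of $V\oplus I_r$ with $m$ elementary factors therefore gives one of $F\oplus I_r$ in which at most $m$ multipliers are nonzero at $0$. Proposition 13 gives $m\ge N+n(n-1)$. ∎

We now return to the block elimination step of [17]. For $n\ge4$, the standard stable range reduction (see [14, §2.1]) produces the zero block below with $O(n^2)$ operations, whatever the degree. The algorithm of [17] also needs the diagonal blocks to have small degrees. On generic input, that requirement forces a number of operations proportional to $n^2d$.

**Corollary 16.** *Let $n=2k$ and let $F$ be generic for $\vec s=(d,\dots,d)$. Suppose that*

$$FU=\begin{bmatrix}G_1&0\\ *&G_2\end{bmatrix},$$

*where $U$ is unimodular and the $k\times k$ blocks $G_1$ and $G_2$ have average column degrees at most $d$ and $2d$, as in [17, §3.1]. If $U$ is a constant monomial matrix times $m$ elementary matrices over $\mathbb K[x]$, then $m\ge\binom{k+1}2d+k^2$.*

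*Proof.* By Theorem 7 and (3), at most $\binom k2(d+1)+\binom k2(2d+1)$ further operations make $FU$ triangular. Theorem 14 then gives

$$m\ge\tbinom{2k}2(d+1)-\tbinom k2(3d+2)=\tbinom{k+1}2d+k^2.\qquad∎$$

Over fields such as $\mathbb Q$, which have no generic matrices, the count is still exact outside a hypersurface once the degrees of the multipliers are bounded.

**Corollary 17.** *Fix $\vec s$ and an integer $\beta\ge0$. There is a primitive integer polynomial $Q$ in the coefficients of $F$ with the following property. Over any field whose characteristic is zero or sufficiently large in terms of $\vec s$ and $\beta$, triangularizing a matrix $F$ with $Q(F)\ne0$ takes at least $\nu(\vec s)$ elementary operations if their multipliers have degree at most $\beta$.*

*Proof.* By Chevalley's theorem, the complex matrices that can be triangularized with fewer such operations form a constructible set defined over $\mathbb Q$. By Theorem 14, this set contains no point with algebraically independent coordinates. So it lies in a hypersurface $Q=0$, and we may take $Q$ primitive.

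This inclusion is a first-order sentence. It therefore holds in every algebraically closed field of characteristic zero or of sufficiently large characteristic. A triangularization over any field is also one over its algebraic closure. ∎

## 5. Conclusion

A generic polynomial matrix with column degrees $\vec s$ needs exactly $\sum_{i<j}(\min(s_i,s_j)+1)$ elementary operations to become triangular, and no matrix with those column degrees needs more. Row operations do not shorten the generic reduction.

Three questions remain. First, we have not bounded the multipliers produced by Algorithm 1. It would be useful to compute a list of optimal length within the $\tilde O(n^\omega\lceil s\rceil)$ field operations that suffice for the determinant [17, 9]. Second, our lower bound uses derivations, so it says nothing about perfect fields of positive characteristic unless the multipliers have bounded degree and the characteristic is large. We do not know whether the same count holds over such fields when the coefficients are algebraically independent. Third, Corollary 17 leaves open how much multipliers of unbounded degree can help over $\mathbb Q$.
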